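# Nonparametric Identification and Estimation of ROC Surfaces Under Nonignorable Verification Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

When the decision to verify a patient depends on the unobserved disease status, existing estimators of the ROC surface need a parametric model, an instrumental variable or a known selection parameter. We show that the third disease class offers another route. Suppose that the class probabilities depend on the test and the covariates through one real index, and that the class-specific verification probabilities increase with another. Both indices and all link functions are unknown. With two classes this model is not identified. With three, we prove that it is identified outside three explicit degenerate cases, one of which comes from Lie's surfaces of double translation. Within the logistic verification model, only one of the three has to be excluded. We then construct a nonparametric estimator of the ROC surface and of its volume. Under regularity conditions it is $\sqrt n$-consistent and asymptotically normal, uniformly in the cut points. Variance estimators and examples are also given.

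## 1 Introduction

The accuracy of a diagnostic test is measured against a gold standard, which reveals the true disease status of a patient. Many diseases have three ordered classes, such as absent, early and advanced. Let $F_k$ be the distribution function of a continuous test $T$ in class $k$. At cut points $c_1<c_2$, the true class fractions are
$$
\mathrm{TCF}_1=F_1(c_1),\qquad \mathrm{TCF}_2=F_2(c_2)-F_2(c_1),\qquad \mathrm{TCF}_3=1-F_3(c_2).
$$
They trace the ROC surface, whose volume is $\mathrm{VUS}=\int F_1(1-F_3)\,dF_2$ (Nakas and Yiannoutsos, 2004).

The gold standard is often applied to selected patients only, and analysing these alone produces verification bias. Most corrections assume that the disease status is missing at random (MAR) given the test and the covariates. Under MAR, Chi and Zhou (2008) treat ordinal tests, and To Duc, Chiogna and Adimari (2016b) give partially parametric estimators for continuous tests. To Duc, Chiogna and Adimari (2016a) show how badly such estimators behave under misspecification, and remove the parametric models by nearest-neighbor imputation. Their paper is our starting point.

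MAR fails when clinicians act on symptoms that were not recorded. Verification is then called nonignorable, and no correction of comparable generality is available. Existing methods fix the selection parameter in a sensitivity analysis (Rotnitzky et al., 2006), identify it through parametric models (Liu and Zhou, 2010; To Duc et al., 2019; Hu et al., 2024), or require a covariate known to be an instrument (Shao and Wang, 2016; To et al., 2019). Sample selection models without excluded variables typically keep a linear index in the outcome equation (Escanciano et al., 2016; Kim and Lee, 2025).

In this paper, we assume that patients can be ordered along one unknown scale of severity, and along one unknown scale of readiness to verify. No functional form is specified, and every recorded variable may enter both scales. The outcome depends on the number of classes. With two classes the model is not identified. With four or more, a simple rank condition suffices. Three classes, the case of the ROC surface, is the borderline: identification holds outside three explicit exceptions, and each exception contains real failures. We also show that the resulting inverse problem is well posed, so that the ROC surface can be estimated at the complete-data rate $n^{-1/2}$.

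The proof views the logarithms of the observable probabilities as a sum of two curves. For four or more classes, the uniqueness of such a sum follows from the argument that Lachapelle et al. (2023) use for additive decoders. Their rank condition cannot hold in three dimensions. There we use a theorem of Lie (1882); see Pereira and Pirio (2015).

Section 2 reviews the usual selection model. Section 3 contains the identification results, and Section 4 the estimator and its asymptotic distribution. Section 5 deals with variance estimation, Section 6 gives examples, and Section 7 concludes.

## 2 The partially parametric selection model

Let $X=(T,A)$, where $A$ is a vector of covariates. Let $D=(D_1,\dots,D_q)$ indicate the disease class, and let $V$ indicate verification. We observe $n$ independent copies of $(X,Z)$, where $Z=VD$. Put
$$
\rho_k=\Pr(D_k=1\mid X),\qquad \pi_k=\Pr(V=1\mid D_k=1,X),\qquad p_k=\mathbb E(Z_k\mid X)=\rho_k\pi_k .
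$$
Write $p=(p_1,\dots,p_q)$ and $p_0=1-\sum_kp_k$. The data determine the law of $X$ and the function $p$. The ROC surface depends on $\rho$, through
$$
F_k=G_k/\theta_k,\qquad G_k(c)=\mathbb E\{\mathrm I(T\le c)\rho_k\},\qquad \theta_k=G_k(\infty).
$$
Logarithms, exponentials and ratios of vectors are taken componentwise. We write $\circ$ for the componentwise product, $\mathbf 1$ for the vector of ones and $\mathbf e_k$ for the unit vectors.

The standard model for nonignorable verification is
$$
\operatorname{logit}\pi_k=h(X)+\gamma_k, \tag{2.1}
$$
and MAR means that all $\gamma_k$ are equal. With $b_k=e^{-\gamma_k}$ and $\tau=e^{-h}$, we have $1/\pi_k=1+\tau b_k$. The identity $\sum_kp_k/\pi_k=1$ gives
$$
\tau=p_0/(b\cdot p),\qquad \rho_k=p_k(1+\tau b_k). \tag{2.2}
$$
Every positive vector $b$ fits the data through (2.2). Thus $\rho$ is not identified without a further restriction.

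## 3 Nonparametric identification

### 3.1 The proposed model

A *representation* of $p$ is a quadruple $(r,s,m,h)$ such that $p(X)=r\{m(X)\}\circ s\{h(X)\}$ almost surely. Here $m$ and $h$ are measurable real functions, and $r$ and $s$ are $C^3$ curves in $\mathbb R^q$, defined on open intervals, such that

- **(M1)** $r_k>0$, $\sum_kr_k=1$ and $(r_q/r_1)'>0$;
- **(M2)** $s_k>0$ and $s_k'>0$ for every $k$.

The model states that $\rho=r(m)$ and $\pi=s(h)$ for some representation. We call it *identified* if all representations of $p$ give the same $r\{m(X)\}$ almost surely. The data then determine $\rho$, $\pi$, the ROC surface and the VUS.

Condition (M1) covers the usual ordinal regression models, with the regression function and the link left unspecified. A common ordering of this kind is also the basic assumption in ranking with ordinal labels (Clémençon et al., 2013). Condition (M2) holds when $V=\mathrm I\{U\le h(X)\}$, where the unrecorded information $U$ is independent of $X$ given $D$ and has any smooth positive density in each class. It includes (2.1).

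Put $u=\log r$ and $v=\log s$. The observable vector $y=\log p(X)$ lies on the *translation surface*
$$
y=u(m)+v(h). \tag{3.1}
$$
Differentiating $\sum_kr_k=1$ gives $r\cdot u'=0$ and $r\cdot u''=-\sum_kr_k(u_k')^2<0$. Hence $u'$ has entries of both signs and is not parallel to $u''$. Since $v'$ is positive, $u'$ and $v'$ are linearly independent.

The following conditions concern the true representation only. The last two are for $q=3$.

- **(S)** The law of $(m(X),h(X))$ is equivalent to Lebesgue measure on an open set $\Omega\subset\mathbb R^2$.
- **(C1)** On every interval in the projection of $\Omega$, the values of $r$ span $\mathbb R^q$.
- **(C2)** $\det(u',v',u'')\det(u',v',v'')\neq0$ on a dense subset of $\Omega$.
- **(C3)** On no open rectangle in $\Omega$ is there a homogeneous quartic polynomial $\Psi$ with
$$
\nabla\Psi(u')=u'\times u'',\qquad \nabla\Psi(v')=v'\times v''. \tag{3.2}
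$$

Condition (S) says that patients of equal severity differ in their chance of verification. This variation acts as an instrument, but the analyst need not know where it comes from. For $q=3$, (C1) says that $r$ contains no straight segment. Condition (C2) says that the surface (3.1) has nonzero curvature. It excludes constant ratios $\pi_k/\pi_1$, and hence MAR, which is treated in Section 3.3.

Condition (C3) excludes only a finite-dimensional family of curved surfaces. Indeed, (3.2) is invariant under reparametrization, and by Euler's identity it places the directions of $u'$ and $v'$ on the curve $\Psi=0$. Its two sides have degrees three and two, so it also fixes the lengths of $u'$ and $v'$. Thus $\Psi$ determines both curves, up to translation and the choice of arcs.

### 3.2 Identification

For $q=2$, (M1) is no restriction, and (2.2) shows that the model is not identified when $p_0>0$. More classes change this.

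**Theorem 3.1.** *Assume (S) and (C1). The model is identified in each of the following cases:*

*(i) $q=3$, and (C2) and (C3) hold;*

*(ii) $q\ge4$, and $u',u'',v',v''$ are linearly independent on a dense subset of $\Omega$.*

We need the following form of Lie's theorem, proved in Appendix 1.

**Lemma 3.2.** *Let $u,v,\tilde u,\tilde v$ be $C^3$ curves in $\mathbb R^3$ with $u(m)+v(h)=\tilde u(\tilde m)+\tilde v(\tilde h)$, where $(m,h)\mapsto(\tilde m,\tilde h)$ is a local $C^3$ diffeomorphism. Suppose that at some point the product in (C2) is nonzero and the four tangent vectors are pairwise independent. Then (3.2) holds near that point for some $\Psi$.*

*Proof of Theorem 3.1.* Let $(\tilde r,\tilde s,\tilde m,\tilde h)$ be another representation. Its indices can be recovered from $y$ by solving, in turn,
$$
\sum_k\exp\{y_k-\tilde v_k(\tilde h)\}=1,\qquad (\tilde u_q-\tilde u_1)(\tilde m)=y_q-y_1-(\tilde v_q-\tilde v_1)(\tilde h).
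$$
By (M1), (M2) and the implicit function theorem, the set of $y$ for which these equations are solvable is open, and the solution is unique and $C^3$ in $y$. By (S) and continuity, there is an open set $\Omega'\subset\Omega$ of full measure on which
$$
u(m)+v(h)=\tilde u(\tilde m)+\tilde v(\tilde h), \tag{3.3}
$$
with $(\tilde m,\tilde h)$ a $C^3$ function of $(m,h)$. The left side is an immersion, so this function is a local diffeomorphism.

Let $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ be the derivatives of $(m,h)$ with respect to $\tilde m$ and $\tilde h$. Then
$$
\tilde u'=\alpha_1u'+\beta_1v',\qquad \tilde v'=\alpha_2u'+\beta_2v'. \tag{3.4}
$$
The vectors $u',\tilde u'$ have entries of both signs, while $v',\tilde v'$ are positive. Therefore $\alpha_1\ne0$ and $\beta_2\ne0$. Applying $\partial^2/\partial\tilde m\,\partial\tilde h$ to (3.3) gives
$$
\alpha_1\alpha_2u''+\beta_1\beta_2v''\in\operatorname{span}(u',v'). \tag{3.5}
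$$
In case (ii), this forces $\alpha_2=\beta_1=0$ on a dense set.

In case (i), take a point where the product in (C2) is nonzero. The inner product of the vector in (3.5) with $u'\times v'$ vanishes, so $\alpha_2$ and $\beta_1$ are both zero or both nonzero. If both are nonzero, the four tangent vectors are pairwise independent, and Lemma 3.2 contradicts (C3).

In both cases, continuity gives $\alpha_2=\beta_1=0$ throughout $\Omega'$. On a small rectangle, $\tilde m$ therefore depends only on $m$, and $\tilde h$ only on $h$. By (3.3), $\tilde u(\tilde m)-u(m)$ is a constant vector $c$. Since $r$ and $\tilde r$ both sum to one, $\sum_k(e^{c_k}-1)r_k(m)=0$ on an interval. Condition (C1) gives $c=0$. Thus $\tilde r(\tilde m)=r(m)$ on $\Omega'$. $\square$

### 3.3 Logistic verification

For the standard verification model, only (S) and (C1) need checking.

**Theorem 3.3.** *Let $q=3$. Assume (S) and (C1), and let the true verification process satisfy (2.1).*

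*(i) If $\gamma_1,\gamma_2,\gamma_3$ are distinct, then (C2) and (C3) hold. Hence the model is identified without knowledge of the logistic form.*

*(ii) For every $\gamma$, including MAR, all representations that satisfy (2.1) have the same $\rho$ and the same differences $\gamma_k-\gamma_3$.*

*Proof.* (i) Parametrize $v$ by $\tau$, and put $a=1/b$ and $w=v'$. Then $w_k=-1/(\tau+a_k)$ and $w'=w\circ w$. For $z\in\mathbb R^3$ and $c\perp\mathbf 1$, define
$$
z^*=(z_2z_3,\,z_3z_1,\,z_1z_2),\qquad Q_c(z)=c\cdot z^* .
$$
Then $Q_c(w)=-w_1w_2w_3\,(c\cdot a)$. From now on fix $c=\mathbf 1\times a$. The quadratic form $Q_c$ is nondegenerate and vanishes on $w$. Using $a_j-a_k=1/w_k-1/w_j$, we find
$$
w\times w'=-w_1w_2w_3\,\nabla Q_c(w). \tag{3.6}
$$
On every interval $w$ spans $\mathbb R^3$, and by (3.6) so does $w\times w'$. Since $u'\times u''\ne0$, neither determinant in (C2) vanishes on a rectangle. This proves (C2).

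Suppose that (3.2) holds on a rectangle. Then $\Psi$ vanishes on an arc of the irreducible conic $Q_c=0$, so $\Psi=Q_cQ$ for a quadratic form $Q$. By (3.6), $Q(w)=-w_1w_2w_3$. This determines $Q$ up to adding a multiple of $Q_c$. Hence $Q=Q_d$ for some $d\perp\mathbf 1$ with $d\cdot a=1$. As $\Psi(u')=0$, either $Q_c(u')$ or $Q_d(u')$ vanishes on an interval.

Suppose that $Q_c(u')=0$. All but finitely many directions on this conic are of the form $w(\tau)$ with $\tau$ real, and the direction of $u'$ is nowhere stationary. On a subinterval we can therefore parametrize $u$ so that $u'=\mu(\tau)w(\tau)$. Equations (3.2) and (3.6) give $\mu^3=\mu^2$, so $\mu=1$. Each $r_k$ is then a nonzero multiple of $1/(\tau+a_k)$, and such functions cannot sum to one.

Suppose instead that $Q_d(u')=0$. Since $d\times c=\mathbf 1$, the Binet–Cauchy identity gives
$$
Q_d(z)\,(c\cdot z)-Q_c(z)\,(d\cdot z)=\mathbf 1\cdot(z^*\times z)=-\det(\mathbf 1,z,z\circ z).
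$$
Also $\mathbf 1\cdot\nabla Q_d(z)=-d\cdot z$. Hence
$$
\det(\mathbf 1,u',u'')=\mathbf 1\cdot\nabla\Psi(u')=-Q_c(u')\,(d\cdot u')=-\det(\mathbf 1,u',u'\circ u').
$$
As $r'=r\circ u'$ and $r''=r\circ(u''+u'\circ u')$, this says that $\det(r,r',r'')=0$. So $r$ is straight on an interval, contrary to (C1).

(ii) Let $\tilde b$ belong to another logistic representation. By (2.2), it is enough to show that $\tilde b$ is parallel to $b$. If the $b_k$ are distinct, this follows from (i). In the other cases, suppose that it is false. By (3.4), on some rectangle
$$
\det(u',v',\tilde v')=0,\qquad \tilde v'\propto\Big(\frac{\tilde b_k}{1+\tilde\tau\tilde b_k}\Big)_k,\qquad \tilde\tau=\frac{p_0}{\tilde b\cdot p}. \tag{3.7}
$$

First let $b=\mathbf 1$. At fixed $m$, $\tilde\tau=\tau/(\tilde b\cdot r)$ ranges over an interval. The vectors $\tilde v'$ then span the space $\{z:z_i=z_j\text{ whenever }\tilde b_i=\tilde b_j\}$, which has dimension at least two. By (3.7), this space equals $\operatorname{span}(u',\mathbf 1)$. Hence $u_i'=u_j'$ for a fixed pair $i\ne j$. So $r_i/r_j$ is constant, contrary to (C1).

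The remaining case is, after relabeling, $b_1=b_2\ne b_3$. Clear denominators in (3.7), replacing $\tilde v'_k$ by $\tilde b_k\prod_{j\ne k}(\tilde b\cdot p+p_0\tilde b_j)$. At fixed $m$ the resulting identity is rational in $\tau$, so it holds at every $\tau$ other than the poles $-1/b_k$. Where $p_0=0$, it reads
$$
(\tilde b\cdot p)^2\det(u',v',\tilde b)=0. \tag{3.8}
$$
Now $p_0=\tau\,(b\cdot p)$ vanishes at $\tau=0$ and at $\tau^*=-(b\cdot r)/(b_1b_3)$. The latter is not a pole, because $b\cdot r$ lies strictly between $b_1$ and $b_3$.

At $\tau=0$, (3.8) gives $\operatorname{span}(u',\tilde b)=\operatorname{span}(b,\tilde b)$. By (C1), $u_1'$ and $u_2'$ are not identically equal, so $\tilde b_1\neq\tilde b_2$. The vector $v'(\tau^*)$ has equal first two entries and is not parallel to $b$, so it lies outside this span. By (3.8), $\tilde b\cdot p=0=b\cdot p$ at $\tau^*$. Eliminating $p_3$ yields
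$$
(\tilde b_1b_3-b_1\tilde b_3)\,r_1+(\tilde b_2b_3-b_1\tilde b_3)\,r_2=0 .
$$
The two coefficients differ, so this contradicts (C1). $\square$

If (2.1) holds in the whole population, then (M1), (S) and (C1) are needed only in a given subpopulation defined by $X$. Part (ii) identifies $b$ up to scale there, and (2.2) gives $\rho$ everywhere.

## 4 Nonparametric estimators

### 4.1 The proposed method

We return to the general model, with $q=3$. By (M1) and (M2), we may take $m=\log(\rho_3/\rho_1)$ and $h=\log\pi_1$. The two curves are then encoded by $\eta=(\varphi,g_2,g_3)$, where
$$
\varphi(m)=\log(\rho_2/\rho_1),\qquad g_k(h)=\log(\pi_k/\pi_1),\qquad v(h)=h\mathbf 1+(0,g_2(h),g_3(h)).
$$
Fix an integer $J\ge4$ and a constant $C_0$. Let $\mathcal C$ be the set of $\eta:\mathbb R\to\mathbb R^3$ whose derivatives of orders $0,\dots,J-1$ are bounded by $C_0$ and are $C_0$-Lipschitz, and which satisfy $1+g_k'\ge1/C_0$.

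For $y\in\mathbb R^3$ and $\eta\in\mathcal C$, let $H$ be the unique solution of $\sum_k\exp\{y_k-v_k(H)\}=1$. Define
$$
\varrho(y;\eta)=\exp\{y-v(H)\},\qquad M=\log(\varrho_3/\varrho_1),\qquad e(y;\eta)=\log(\varrho_2/\varrho_1)-\varphi(M).
$$
The residual $e$ vanishes exactly when $y$ lies on the surface generated by $\eta$. At the true values, $e=0$ and $\varrho=\rho$.

With $v'=v'(H)$ and $\varphi'=\varphi'(M)$, put
$$
\Pi=\mathrm{Id}-\frac{v'\varrho^\top}{\varrho\cdot v'},\qquad \Gamma=\operatorname{diag}(\varrho)\,\Pi,\qquad \nu=\Pi^\top(\varphi'-1,\,1,\,-\varphi')^\top .
$$
For a perturbation $\delta=(\delta_\varphi,\delta_2,\delta_3)$ of $\eta$, write $\delta_g=(0,\delta_2,\delta_3)$ and
$$
L\delta=\nu\cdot\delta_g(H)+\delta_\varphi(M),\qquad B\delta=\Gamma\delta_g(H).
$$
Let $|\delta|=|\delta_\varphi(M)|+|\delta_g(H)|$, and define $|\delta'|$ in the same way.

Suppose that $\eta+\delta\in\mathcal C$, and differentiate implicitly along the segment from $(y,\eta)$ to $(y+z,\eta+\delta)$. By Gronwall's inequality, $H$ and $M$ move by $O(|z|+|\delta|)$. Hence $\Gamma$ and $\nu$ move by $O(|z|+|\delta|+|\delta'|)$, and
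$$
\varrho(y+z;\eta+\delta)=\varrho+\Gamma z-B\delta+O(R),\qquad e(y+z;\eta+\delta)=e+\nu\cdot z-L\delta+O(R), \tag{4.1}
$$
where $R=(|z|+|\delta|)(|z|+|\delta|+|\delta'|)$. The constants depend only on $C_0$. The same differentiation shows that $e$ is Lipschitz in $y$, and in $\eta$ for the supremum norm.

The estimator uses cross-fitting (Chernozhukov et al., 2018). Split the sample into two halves.

1. On the first half, compute a positive regression estimate $\hat p$ of $p$, and put $\hat y=\log\hat p$. Let $\hat\eta$ minimize $\sum_ie\{\hat y(X_i);\eta\}^2$ over $\mathcal C$.

2. On the second half, let hats denote evaluation at $(\hat y(X_i),\hat\eta)$, and let $P_n$ denote the average. Put
$$
\zeta_i=\{Z_i-\hat p(X_i)\}/\hat p(X_i),\qquad \tilde e_i=\hat e_i+\hat\nu_i\cdot\zeta_i .
$$
Let $\hat\delta$ minimize $P_n(\tilde e-\hat L\delta)^2+n^{-1/2}\|\delta\|_{\mathcal H}^2$ over the Sobolev space $\mathcal H=W^{2,2}(\mathbb R)^3$.

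3. Impute $\tilde D_i=\hat\varrho_i+\hat\Gamma_i\zeta_i-\hat B_i\hat\delta$. Exchange the halves to obtain $\tilde D_i$ for all subjects.

Finally, put
$$
\tilde G_k(c)=\frac1n\sum_{i=1}^n\mathrm I(T_i\le c)\tilde D_{ki},\qquad \hat G_k(c)=\max_{c'\le c}\tilde G_k(c'),\qquad \hat F_k=\hat G_k/\hat G_k(\infty).
$$
We estimate the true class fractions and the VUS by substituting $\hat F_k$ for $F_k$. Each $\hat F_k$ is a distribution function, so all estimates lie in $[0,1]$.

### 4.2 Asymptotic distribution

We use the following assumptions.

- **(A1)** The pair $(m,h)$ takes values in a compact rectangle $I_1\times I_2$, on which its density is bounded away from zero and infinity.
- **(A2)** The true curves are given by some $\eta_0\in\mathcal C$, and (C1)–(C3) hold. No nonzero quadratic form vanishes on $u'(I_1)\cup v'(I_2)$. For every $(m,h)\in I_1\times I_2$, both $\{u'(m)\}\cup v'(I_2)$ and $u'(I_1)\cup\{v'(h)\}$ span $\mathbb R^3$.
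- **(A3)** $\sup_x|\hat p(x)-p(x)|=O_p(n^{-\kappa})$ for some $\kappa\in(1/4,1/3]$, and $J$ is so large that $\kappa'=\kappa(J-2)/(J+1/2)>1/4$.

Assumption (A1) is an overlap condition. The spanning condition in (A2) is automatic when neither $u$ nor $v$ is planar. Under the usual design conditions, local polynomial regression attains the rate in (A3) if $p$ has Hölder smoothness greater than $\dim(X)/2$ (Stone, 1982).

From now on, symbols without hats are evaluated at the true values. We write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms, and $\|\delta\|_2$ for the norm in $\mathcal L=L^2(I_1)\times L^2(I_2)^2$. The next two lemmas are proved in Appendix 2. The first says that the inverse problem is well posed.

**Lemma 4.1.** *Under (A1) and (A2), $\|\delta\|_2\le C\|L\delta\|_P$ for all $\delta\in\mathcal L$. For every bounded $w(X)\in\mathbb R^3$ there is $\delta_w\in\mathcal L$, linear in $w$, such that $\lambda_w=L\delta_w$ satisfies*
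$$
\mathbb E(\lambda_wL\delta)=\mathbb E(w\cdot B\delta)\quad(\delta\in\mathcal L),\qquad |\lambda_w|\le C\{\mathbb E(|w|\mid h)+\|w\|_P\}. \tag{4.2}
$$

**Lemma 4.2.** *Under (A1)–(A3), the components of $\hat\eta-\eta_0$ are $O_p(n^{-\kappa'})$ in $C^2(I_1)$, $C^2(I_2)$ and $C^2(I_2)$, respectively.*

Put $\varepsilon=(Z-p)/p$, $w_{k,c}=\mathrm I(T\le c)\mathbf e_k$, and
$$
\psi_w=w\cdot(\rho+\Gamma\varepsilon)-\lambda_w\,\nu\cdot\varepsilon .
$$
Note that $\mathbb E\psi_{w_{k,c}}=G_k(c)$.

**Theorem 4.3.** *Under (A1)–(A3),*
$$
\sup_{k,c}\Big|\hat G_k(c)-\frac1n\sum_{i=1}^n\psi_{w_{k,c}}(X_i,Z_i)\Big|=o_p(n^{-1/2}). \tag{4.3}
$$
*The process $\sqrt n(\widehat{\mathrm{TCF}}_k-\mathrm{TCF}_k)_{k=1,2,3}$, indexed by all pairs $c_1<c_2$, converges weakly in the supremum norm to a centered Gaussian process. Moreover, $\sqrt n(\widehat{\mathrm{VUS}}-\mathrm{VUS})$ converges to a centered normal law.*

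*Proof.* Put $a_n=n^{-\kappa'}$ and $t=n^{-1/4}$, so that $a_n=o(t)$. We first work on one half of the sample.

*Step 1: linearization.* By Lemma 4.2, the quantities $\hat H-h$, $\hat M-m$, $\hat\Gamma-\Gamma$ and $\hat\nu-\nu$ are uniformly $O_p(a_n)$. Enlarge $I_1$ and $I_2$ by $O_p(a_n)$ so that they contain all $\hat M_i$ and $\hat H_i$. Third derivatives are bounded in $\mathcal C$, so $\eta_0-\hat\eta$ is still $O_p(a_n)$ in $C^2$ on the enlarged intervals. It agrees there with some $\delta_0\in\mathcal H$ of norm $O_p(a_n)$.

Let $\hat\varepsilon=(Z-p)/\hat p$. Then $\zeta=\hat\varepsilon+(y-\hat y)+O_p(a_n^2)$. Applying (4.1) at $(\hat y,\hat\eta)$ gives, uniformly over subjects,
$$
\hat\varrho+\hat\Gamma\zeta=\rho+\hat\Gamma\hat\varepsilon+\hat B\delta_0+O_p(a_n^2),\qquad \tilde e=\hat\nu\cdot\hat\varepsilon+\hat L\delta_0+O_p(a_n^2). \tag{4.4}
$$

*Step 2: removal of the bias.* This step and the next compare estimated weights with ideal ones, in the manner of Hirshberg and Wager (2021). Define $\hat\delta_w\in\mathcal H$ and $\hat\lambda_w=\hat L\hat\delta_w$ by
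$$
P_n(\hat\lambda_w\hat L\delta)+t^2\langle\hat\delta_w,\delta\rangle_{\mathcal H}=P_n(w\cdot\hat B\delta)\qquad(\delta\in\mathcal H). \tag{4.5}
$$
These are linear in $w$, and depend only on the first half and on the $X_i$. The normal equation for $\hat\delta$ gives $P_n(w\cdot\hat B\hat\delta)=P_n(\hat\lambda_w\tilde e)$.

Let $\mathcal W$ consist of the functions $\mathrm I(c<T\le c')\mathbf e_k$, with $-\infty\le c<c'\le\infty$. By (4.2), the class $\{\lambda_w:w\in\mathcal W\}$ is uniformly bounded and has polynomial $L^2$ bracketing numbers. The unit ball of $\mathcal H$ is uniformly bounded and Lipschitz. Hence the functions $w\cdot B\delta-\lambda_wL\delta$, with $w\in\mathcal W$ and $\|\delta\|_{\mathcal H}\le1$, form a Donsker class. They have mean zero, and inserting hats changes them by $O_p(a_n)$. Therefore
$$
\iota:=\sup_{w\in\mathcal W,\ \|\delta\|_{\mathcal H}\le1}\big|P_n(w\cdot\hat B\delta-\lambda_w\hat L\delta)\big|=O_p(a_n). \tag{4.6}
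$$
Take $\delta=\hat\delta_w$ in (4.5). Its right side is at most $\|\lambda_w\|_n\|\hat\lambda_w\|_n+\iota\|\hat\delta_w\|_{\mathcal H}$. By the Cauchy–Schwarz inequality,
$$
\|\hat\lambda_w\|_n^2+t^2\|\hat\delta_w\|^2_{\mathcal H}\le\|\lambda_w\|_n^2+\iota^2/t^2 . \tag{4.7}
$$
Thus $t\|\hat\delta_w\|_{\mathcal H}=O_p(1)$. Returning to (4.5), we obtain, uniformly over $\mathcal W$,
$$
|P_n(w\cdot\hat B\delta-\hat\lambda_w\hat L\delta)|\le O_p(t)\,\|\delta\|_{\mathcal H}. \tag{4.8}
$$
Combine (4.4) with (4.8) at $\delta=\delta_0$. Since $ta_n+a_n^2=o(n^{-1/2})$, uniformly over $\mathcal W$,
$$
P_n(w\cdot\tilde D)=P_n\{w\cdot(\rho+\hat\Gamma\hat\varepsilon)-\hat\lambda_w\,\hat\nu\cdot\hat\varepsilon\}+o_p(n^{-1/2}). \tag{4.9}
$$

*Step 3: convergence of the weights.* Fix $w\in\mathcal W$. By (4.6) and (4.8), $P_n\{(\hat\lambda_w-\lambda_w)L\delta\}=o_p(1)$ for each fixed $\delta\in\mathcal H$. Such $\delta$ are dense in $\mathcal L$, and $\|\hat\lambda_w-\lambda_w\|_n=O_p(1)$. Hence $P_n\{(\hat\lambda_w-\lambda_w)\lambda_w\}=o_p(1)$. Together with (4.7), this gives
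$$
\|\hat\lambda_w-\lambda_w\|_n^2=\|\hat\lambda_w\|_n^2-\|\lambda_w\|_n^2-2P_n\{(\hat\lambda_w-\lambda_w)\lambda_w\}\le o_p(1).
$$
Given the first half and the $X_i$, the vectors $Z_i-p(X_i)$ are independent, bounded and centered. By Chebyshev's inequality, removing the hats in (4.9) costs $o_p(n^{-1/2})$ for each fixed $w$.

*Step 4: uniformity.* For $w=\mathrm I(c<T\le c')\mathbf e_k$, (4.2), (4.7) and the bracketing bound give, uniformly,
$$
\|w\|_n+\|\lambda_w\|_n+\|\hat\lambda_w\|_n\le C\Pr(c<T\le c')^{1/2}+O_p(n^{1/4-\kappa'}). \tag{4.10}
$$
Consider the processes $\sqrt nP_n(w_{k,c}\cdot\hat\Gamma\hat\varepsilon)$ and $\sqrt nP_n(\hat\lambda_{w_{k,c}}\hat\nu\cdot\hat\varepsilon)$, indexed by $c$. Under the same conditioning, their increments are sub-Gaussian with scale bounded by a multiple of (4.10). Each takes at most $n+1$ values as $c$ varies.

Their covering numbers at radius $\epsilon$ are therefore $O(\epsilon^{-2})$ down to $\epsilon=O_p(n^{1/4-\kappa'})$, and at most $n+1$ below that. The small radii contribute $O_p(n^{1/4-\kappa'}\sqrt{\log n})=o_p(1)$ to Dudley's entropy integral. Both processes are thus asymptotically equicontinuous for the semimetric $\Pr(c<T\le c')$. So are the terms without hats, by the bracketing bound. Hence the conclusion of Step 3 is uniform in $c$. Adding the two halves proves (4.3) with $\tilde G_k$ in place of $\hat G_k$.

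*Step 5: the ROC surface.* Since $\rho_k$ is bounded below, $G_k(c')-G_k(c)\ge C^{-1}\Pr(c<T\le c')$ for $c<c'$. Thus $\tilde G_k$ can decrease only across intervals of probability $O_p(n^{-1/2})$. By equicontinuity, the decrease is uniformly $o_p(n^{-1/2})$. This proves (4.3). The class $\{\psi_{w_{k,c}}\}$ is Donsker, so the remaining claims follow from the functional delta method. For the VUS we use the Hadamard differentiability of $(f,F)\mapsto\int f\,dF$ (van der Vaart and Wellner, 1996, Lemma 3.9.17). $\square$

## 5 Variance–covariance estimation

Let $S_1=(-\infty,c_1]$, $S_2=(c_1,c_2]$ and $S_3=(c_2,\infty)$. By (4.3), the asymptotic covariance matrix of the estimated true class fractions is
$$
\Xi=\big(\mathbb E\,\psi_{w^j}\psi_{w^k}\big)_{j,k},\qquad w^k=\{\mathrm I(T\in S_k)-\mathrm{TCF}_k\}\,\mathbf e_k/\theta_k .
$$
The asymptotic variance of the estimated VUS is $\mathbb E\psi_w^2$, where $w$ has components $\{\mu_k(T)-\mathrm{VUS}\}/\theta_k$ and
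$$
\mu_1(c)=\int_c^\infty(1-F_3)\,dF_2,\qquad \mu_2=F_1(1-F_3),\qquad \mu_3(c)=\int_{-\infty}^cF_1\,dF_2 .
$$
Replace each weight function by its left-continuous plug-in estimate $\hat w$, and put
$$
\hat\psi_{\hat w,i}=\hat w(T_i)\cdot(\hat\varrho_i+\hat\Gamma_i\zeta_i)-\hat\lambda_{\hat w,i}\,\tilde e_i .
$$
The sample covariances of these quantities are consistent. Indeed, (4.4), Step 3 and (4.10) give $\sup_{w\in\mathcal W}\|\hat\psi_w-\psi_w\|_n=o_p(1)$. Each $\hat w$ is a linear combination of members of $\mathcal W$ whose absolute coefficients sum to $O_p(1)$, so $\|\hat\psi_{\hat w}-\psi_{\hat w}\|_n=o_p(1)$. Finally, (4.2) gives $|\psi_{\hat w}-\psi_w|\le C\sup|\hat w-w|=o_p(1)$.

## 6 Illustrations

### 6.1 Two standard designs

Both simulation designs of To Duc et al. (2016a) satisfy (M1). In the first, $(T,A)$ is normal in each class, with a common covariance matrix and equally spaced collinear means. Hence $r\propto(1,ce^{m/2},e^m)$ for some $c>0$. In the second, the classes arise by cutting a latent normal variable, so $r$ is an ordinal probit curve. Both curves satisfy (C1). In both designs, $m$ and $h$ are affine functions of $(T,A)$ with nonparallel gradients, so (S) holds.

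Now add class effects $\gamma_k$ to the verification logit. By Theorem 3.3, the ROC surface remains identified without knowledge of the normality, the linearity or the $\gamma_k$. If the $\gamma_k$ are distinct, the logistic link need not be known either. In that case, the first design also satisfies (A2), for large $C_0$, on every compact rectangle where the curvature is nonzero. The condition on quadratic forms holds because $u$ is planar while $v'$ runs along an irreducible conic.

### 6.2 The three exceptions

In these examples, let the verification probabilities be bounded away from one.

*Failure of (C1).* Suppose that $c\cdot r\equiv0$ for some $c\ne0$. For small $\epsilon$, the curves $(\mathbf 1+\epsilon c)\circ r$ and $s/(\mathbf 1+\epsilon c)$ give the same $p$ and a different $\rho$.

*Failure of (C2).* Let $s(h)=h\mathbf 1$. For a nonconstant vector $c$ near $\mathbf 1$, take $\tilde r=c\circ r/(c\cdot r)$, $\tilde h=h\,(c\cdot r)$ and $\tilde s_k=\tilde h/c_k$. Again $p$ is unchanged. Without a restriction such as (2.1), MAR cannot be distinguished from constant verification ratios.

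*Failure of (C3).* For $0<\ell<1$, $m>0$, $0<h<1$ and small positive constants $c_k$, let
$$
r=\frac{(1+\ell m,\ m,\ \ell m^2)}{(1+m)(1+\ell m)},\qquad s=\frac{\big(c_1(1-\ell h),\ c_2h,\ c_3h^2\big)}{(1-h)(1-\ell h)} .
$$
Here $r$ is the continuation-ratio logit model. The identity
$$
(1+\ell m)(1-\ell h)=\ell(1+m)(1-h)+(1-\ell)(1+\ell mh)
$$
shows that $p=r\circ s$ lies on the smooth surface
$$
\frac{c_2^2}{\ell(1-\ell)c_1c_3}\,\frac{p_1p_3}{p_2^2}=1+\frac{\ell c_1}{1-\ell}\,\frac1{p_1}+\frac{c_2}{c_3}\,\frac{p_3}{p_2}.
$$
We can change $\ell$ and adjust $c$ so that the three coefficients stay fixed. For a small change, the new parametrization still covers the image of a given compact rectangle. Since $\ell=\rho_1\rho_3/\{\rho_2(1-\rho_1)\}$, the class probabilities have changed.

## 7 Conclusions

For three ordered classes, nonignorable verification bias can be removed without a parametric model or a designated instrument, and with no loss in the rate of convergence. The price is the assumption that each process is governed by one index. This assumption has observable consequences, since $\log p(X)$ must lie on a translation surface.

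Theorem 4.3 concerns a fixed distribution satisfying (A1)–(A3). It does not cover MAR, where we prove identification only within the logistic model, and its normal approximation should be expected to deteriorate near the exceptional cases. We do not claim that the estimator is efficient. Its first step is a nonconvex least squares problem, and its numerical behavior remains to be studied.

## Appendix 1

*Proof of Lemma 3.2.* The argument is classical and goes back to Lie and Darboux. We give it because we need the explicit form (3.2) and only three derivatives.

In this appendix, $u_1,\dots,u_4$ denote the curves $u,v,-\tilde u,-\tilde v$, so that $\sum_iu_i=0$ on the surface. The second fundamental form is nondegenerate, and it is diagonal in both coordinate systems. Hence no $u_i''$ is tangent to the surface.

The existence of $\Psi$ is invariant under linear changes of coordinates. Choose coordinates $(z_0,z_1,z_2)$ in which the tangent plane at the given point is $z_2=0$ and each $u_i'$ is proportional to a vector $(1,\xi_i,\chi_i)$. Then $\chi_i'\ne0$ at that point. After replacing $z_1$ by $z_1+\epsilon z_2$ for a suitable $\epsilon$, we also have $\xi_i'\ne0$. We may therefore parametrize each curve by $\xi$:
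$$
u_i'(\xi)=\omega_i(\xi)\,(1,\xi,\chi_i(\xi)),\qquad \omega_i\in C^1,\quad\omega_i\ne0,\quad\chi_i\in C^2 .
$$

Write the nearby tangent planes as $z_2=az_0+bz_1$. The curvature is nonzero, so $(a,b)$ are local coordinates on the surface. The four parameters $\xi_i(a,b)$ are distinct and satisfy $\chi_i(\xi_i)=a+b\xi_i$. Hence
$$
\partial_a\xi_i=1/(\chi_i'-b),\qquad \partial_b\xi_i=\xi_i\,\partial_a\xi_i .
$$
Put $k_i=\omega_i\partial_a\xi_i\ne0$. Differentiating $\sum_iu_i=0$ in $a$ and $b$ gives $\sum_ik_i\xi_i^j=0$ for $j=0,1,2$. Consequently
$$
\sum_i\frac{k_i}{x-\xi_i}=\frac1{P(x;a,b)},\qquad P=\sum_{j=0}^4P_j(a,b)x^j,
$$
where $P$ has the roots $\xi_i$ and has $C^1$ coefficients.

Fix a large $x$. Let $\Phi_i$ be a primitive of $\omega_i(\xi)/(x-\xi)$, and put $\Phi=\sum_i\Phi_i(\xi_i)$. Then $\partial_a\Phi=1/P$ and $\partial_b\Phi=x/P$. Equality of the mixed derivatives gives $\partial_bP=x\,\partial_aP$. This is a polynomial identity, so it holds for all $x$.

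Comparing coefficients, $\partial_aP_4=0$ and $\partial_aP_{j-1}=\partial_bP_j$. By descending induction, $\partial_a^{5-j}P_j=0$ in the sense of distributions. Thus $f(x,a)=P(x;a,0)$ is a polynomial of total degree at most four. The equation $\partial_bP=x\,\partial_aP$ then gives $P(x;a,b)=f(x,a+bx)$.

It follows that $f(\xi,\chi_i(\xi))=0$, so the partial derivatives of $f$ satisfy $f_1=-\chi_i'f_2$ along each curve. Moreover,
$$
(b-\chi_i')f_2=f_1+bf_2=\partial_xP(\xi_i)=1/k_i=(\chi_i'-b)/\omega_i ,
$$
so $f_2=-1/\omega_i$. Define $\Psi(z)=-z_0^4f(z_1/z_0,z_2/z_0)$. Then
$$
\nabla\Psi(u_i')=-\omega_i^3f_2\,(\xi\chi_i'-\chi_i,\,-\chi_i',\,1)=\omega_i^2\,(1,\xi,\chi_i)\times(0,1,\chi_i')=u_i'\times u_i''.\qquad\square
$$

## Appendix 2

*Proof of Lemma 4.1.* The vector $\nu$ is orthogonal to $u'$ and $v'$, and $\nu\cdot(\mathbf e_2-r_2\mathbf 1)=1$. Hence $\nu=\mu\,u'\times v'$ for a continuous nonvanishing function $\mu$. Put
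$$
d=\delta_\varphi\,(\mathbf e_2-r_2\mathbf 1),\qquad a=d\times u',\qquad b=v'\times\delta_g .
$$
Then $r\cdot d=0$ and
$$
L\delta=\nu\cdot(d+\delta_g)=\mu\,\{a(m)\cdot v'(h)+u'(m)\cdot b(h)\}. \tag{A.1}
$$
Here $a\perp u'$ and $b\perp v'$. The norm $|a|$ is uniformly comparable to $|\delta_\varphi|$. The norm $|b|$ is uniformly comparable to $|\delta_g|$, because the first entries of $v'$ and $\delta_g$ are $1$ and $0$.

We first show that $L$ is injective. Suppose that $L\delta=0$. Let $E_u$ and $E_v$ be the spans of $u'(I_1)$ and $v'(I_2)$. By (A2), each has dimension at least two. They are not both planes, since a product of two linear forms is a quadratic form.

Evaluating (A.1) at values of $h$ whose tangent vectors form a basis of $E_v$, we obtain a bilinear form $\beta$ on $E_v\times E_u$ such that, almost everywhere,
$$
a(m)\cdot z=\beta(z,u'(m))\quad(z\in E_v),\qquad z\cdot b(h)=-\beta(v'(h),z)\quad(z\in E_u).
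$$
If $E_v=\mathbb R^3$, then $\beta(u',u')=0$. If $E_u=\mathbb R^3$, then $\beta(v',v')=0$. When both hold, (A2) shows that $\beta$ is antisymmetric. When one of the spaces is a plane, $\beta(z,z)$ vanishes in infinitely many directions of that plane, hence on all of it, and $\beta$ extends to an antisymmetric form on $\mathbb R^3$.

In all cases, $\beta(z,z')=z\cdot(c\times z')$ for some vector $c$. Then $a-c\times u'$ is orthogonal to $E_v$ and to $u'$, so it vanishes by (A2). Thus $d-c$ is parallel to $u'$. Taking the inner product with $r$ gives $r\cdot c=0$, so $c=0$ by (C1). Hence $a=0$. Now $b$ is orthogonal to $E_u$ and to $v'$, so $b=0$ and $\delta=0$.

Next, by (A1) and (A.1), $\|L\delta\|_P^2$ is comparable to
$$
\iint(a\cdot v')^2+\iint(u'\cdot b)^2+2\sum_{j,k}\Big(\int a_ju_k'\,dm\Big)\Big(\int v_j'b_k\,dh\Big). \tag{A.2}
$$
The spanning condition and compactness give the pointwise bounds
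$$
\int(a\cdot v')^2\,dh\ge C^{-1}|a|^2,\qquad\int(u'\cdot b)^2\,dm\ge C^{-1}|b|^2. \tag{A.3}
$$
Suppose that $\|\delta^{(l)}\|_2=1$ and $\|L\delta^{(l)}\|_P\to0$. A subsequence converges weakly, and its limit is zero by injectivity. Along this subsequence the last term of (A.2) tends to zero, while the sum of the first two stays bounded away from zero by (A.3). This contradiction proves the first claim.

The Riesz representation theorem now gives $\delta_w$, with $\|\delta_w\|_2\le C\|w\|_P$. Written pointwise, its defining equations are
$$
\mathbb E(\lambda_w\mid m)=0,\qquad \mathbb E(\lambda_w\nu_k\mid h)=\mathbb E\{(\Gamma^\top w)_k\mid h\}\quad(k=2,3).
$$
By (A1), the first equation bounds $|\delta_{w,\varphi}|$ by $C\|\delta_w\|_2$. In the second, $(\delta_{w,2},\delta_{w,3})(h)$ is multiplied by the matrix $\{\mathbb E(\nu_j\nu_k\mid h)\}_{j,k=2,3}$, which is uniformly positive definite by (A.3). Hence $|\delta_{w,g}|\le C\{\mathbb E(|w|\mid h)+\|\delta_w\|_2\}$, and (4.2) follows. $\square$

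*Proof of Lemma 4.2.* Here $\|\cdot\|_n$ refers to the first half. The function $e$ is Lipschitz in $y$, and $e(y;\eta_0)=0$. The definition of $\hat\eta$ therefore gives $\|e(y;\hat\eta)\|_n=O_p(n^{-\kappa})$.

The class $\{e(y(\cdot);\eta):\eta\in\mathcal C\}$ is uniformly bounded. It depends only on the values of $\eta$ in a bounded interval, so its entropy in the supremum norm is $O(1/\epsilon)$ at radius $\epsilon$. Apply Bernstein's inequality to the squares of the members of an $n^{-1/3}$-net. With probability tending to one, $\|f\|_P\le2\|f\|_n+Cn^{-1/3}$ for all $f$ in the class. Thus
$$
\|e(y;\hat\eta)\|_P=O_p(n^{-\kappa}). \tag{A.4}
$$

The set $\mathcal C$ is compact for locally uniform convergence of functions and their first derivatives, and $\|e(y;\eta)\|_P$ is continuous on it. If this norm is zero, then $\eta$ defines a representation of $p$, so $\eta$ agrees with $\eta_0$ on the relevant intervals by Theorem 3.1. Hence $\delta=\hat\eta-\eta_0$ tends to zero in probability in $C^1$ on those intervals. By (4.1) and Lemma 4.1,
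$$
\|e(y;\hat\eta)\|_P\ge\{C^{-1}-o_p(1)\}\,\|\delta\|_2 .
$$
With (A.4), this gives $\|\delta\|_2=O_p(n^{-\kappa})$.

Finally, approximate $\delta$ by Taylor polynomials on intervals of small length $\ell$. This bounds its $C^2$ norm by $C\ell^{-2}(\ell^{-1/2}\|\delta\|_2+\ell^J)$. Taking $\ell=n^{-\kappa/(J+1/2)}$ completes the proof. $\square$

## References

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Chi, Y.-Y. and Zhou, X.-H. (2008). Receiver operating characteristic surfaces in the presence of verification bias. *Journal of the Royal Statistical Society C* 57.

Clémençon, S., Robbiano, S. and Vayatis, N. (2013). Ranking data with ordinal labels: optimality and pairwise aggregation. *Machine Learning* 91.

Escanciano, J. C., Jacho-Chávez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics* 7.

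Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Hu, D., Yu, T. and Li, P. (2024). Receiver operating characteristic curve analysis with non-ignorable missing disease status. arXiv:2411.17402.

Kim, D. and Lee, Y. J. (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

Lachapelle, S., Mahajan, D., Mitliagkas, I. and Lacoste-Julien, S. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*. arXiv:2307.02598.

Lie, S. (1882). Bestimmung aller Flächen, die in mehrfacher Weise durch Translationsbewegung einer Kurve erzeugt werden. *Archiv for Mathematik og Naturvidenskab* 7.

Liu, D. and Zhou, X.-H. (2010). A model for adjusting for nonignorable verification bias in estimation of the ROC curve and its area with likelihood-based approach. *Biometrics* 66.

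Nakas, C. T. and Yiannoutsos, C. T. (2004). Ordered multiple-class ROC analysis with continuous measurements. *Statistics in Medicine* 23.

Pereira, J. V. and Pirio, L. (2015). *An Invitation to Web Geometry*. Springer.

Rotnitzky, A., Faraggi, D. and Schisterman, E. (2006). Doubly robust estimation of the area under the receiver-operating characteristic curve in the presence of verification bias. *Journal of the American Statistical Association* 101.

Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

To, D.-K., Adimari, G. and Chiogna, M. (2019). Improving estimation of the volume under the ROC surface when data are missing not at random. arXiv:1906.08735.

To Duc, K., Chiogna, M. and Adimari, G. (2016a). Nonparametric estimation of ROC surfaces under verification bias. arXiv:1604.04656.

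To Duc, K., Chiogna, M. and Adimari, G. (2016b). Bias-corrected methods for estimating the receiver operating characteristic surface of continuous diagnostic tests. arXiv:1510.03225.

To Duc, K., Chiogna, M. and Adimari, G. (2019). Estimation of the volume under the ROC surface in presence of nonignorable verification bias. arXiv:1610.08805.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
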